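# Generalizing the Regret: a Short Proof of the Worst-Case Upper Bound for `MOSS`

Claude

*Autonomous unpublished manuscript*

## Abstract

The *$g$-regret* of a bandit algorithm charges $g(\Delta)$ for each pull of an arm with sub-optimality gap $\Delta$. Mussi and Metelli (2025) proved that `MOSS` attains the minimax rate of the $g$-regret for every monomial $g(x)=x^\alpha$. Their proof imports two concentration lemmas, one of which rests on a peeling argument, and then runs a separate calculation for each of three ranges of $\alpha$. We give a one-page proof whose only external ingredient is Ville's inequality. It needs no peeling, and its probabilistic part does not depend on $\alpha$. It gives smaller constants, holds for every horizon, and corrects two lower-order terms of the original statement. The same argument shows that `MOSS` is minimax optimal, up to a factor depending only on $g$, for every $g:[0,1]\to[0,1]$ with $g(0)=0$ that is not identically zero on $[0,1/2]$.

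## 1. Introduction

In a stochastic *multi-armed bandit* (MAB, Lattimore and Szepesvári, 2020), an agent pulls one of $K$ arms in each of $T$ rounds. Its *regret* is the expected sum of the gaps $\Delta_{I_t}$ between the best expected reward and that of the pulled arm $I_t$. With $\sigma^2$-subgaussian noise and large $T$, the best achievable worst-case regret has order $\sigma\sqrt{KT}$, and `MOSS` (Audibert and Bubeck, 2009, 2010) achieves it.

Mussi and Metelli (2025) replaced $\Delta_{I_t}$ with $g(\Delta_{I_t})$. Their instance-dependent results follow from classical bounds on the number of pulls. Their main upper bound, Theorem 6, concerns the worst case. It states that, for $g(x)=x^\alpha$ and large $T$, the unmodified `MOSS` has $g$-regret of order at most

$$
\sigma^\alpha K^{\alpha/2}T^{1-\alpha/2}\quad\text{if }\alpha\in[0,2),
\qquad\qquad
K\sigma^2\log\frac{T}{K\sigma^2}\quad\text{if }\alpha\geqslant2.
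$$

These rates match their lower bound.

The difficulty is that the index of the optimal arm can fall below its mean. Let $D$ be the largest such shortfall, in units of $\sigma$. The standard analysis cuts the sample sizes into geometric blocks (*peeling*) to prove $\mathbb P(D\geqslant x)\leqslant 15K/(Tx^2)$. This tail is slightly too heavy to bound the second moment. As a result, the original proof integrates it differently for $\alpha<2$, $\alpha=2$, and $\alpha>2$. We observe that the stronger estimate $\mathbb E[D^2]\leqslant 8K/T$ is easier to prove.

**Original Contributions.** After fixing the setting in Section 2, we obtain the following results.

- In Section 3, we give the new proof of the upper bound for all $\alpha\geqslant0$ (Theorem 1) and compare the result with the original statement, term by term.
- In Section 4, we treat a generic $g$ (Theorems 2 and 3, Corollary 4). The upper bound for this case was left open by Mussi and Metelli (2025, Remark 2).

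Appendix A contains the whole proof of Theorem 1 and can be read directly after Section 2. Appendix B proves the results of Section 4. Appendix C states the standard facts that we cite.

## 2. The $g$-Expected Cumulative Regret

Fix $K\geqslant2$, $T\geqslant1$, and $\sigma>0$. In a *$\sigma^2$-subgaussian MAB* $\boldsymbol\nu$, each arm $i\in[\![K]\!]:=\{1,\dots,K\}$ has an expected reward $\mu_i\in[0,1]$. Pulling $I_t$ reveals $X_t=\mu_{I_t}+\epsilon_t$, where

$$
\mathbb E\big[e^{\xi\epsilon_t}\mid\text{the past and }I_t\big]\leqslant e^{\sigma^2\xi^2/2}\qquad\text{for all }\xi\in\mathbb R.
$$

The gaps are $\Delta_i:=\max_j\mu_j-\mu_i$. In the upper bounds, we label the arms so that arm 1 is optimal. We write $N_i(T)$ for the total number of pulls of arm $i$, and $\widehat\mu_i(s)$ for the average of its first $s$ rewards.

**Definition 1** ($g$-regret, Mussi and Metelli, 2025)**.** *For $g:[0,1]\to[0,1]$, the $g$-regret of an algorithm $\mathfrak A$ is*

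$$
\mathbb E_{\boldsymbol\nu}[R_g(\mathfrak A,T)]:=\mathbb E_{\boldsymbol\nu}\left[\sum_{t=1}^Tg(\Delta_{I_t})\right]=\sum_{i\in[\![K]\!]}g(\Delta_i)\,\mathbb E_{\boldsymbol\nu}[N_i(T)].
$$

We use the two classes of functions considered in that work.

**Assumption 1** (Optimality Preserving Function)**.** *$g(0)=0$.*

**Assumption 2** (Monomial Function)**.** *$g(x)=x^\alpha$ for some $\alpha\geqslant0$, with the convention $0^0=0$.*

The algorithm is also unchanged. With $\log^+x:=\log\max\{1,x\}$, set

$$
n:=\frac TK,\qquad b(s):=\sqrt{\frac4s\log^+\frac ns},\qquad \theta:=8\sigma\sqrt{\frac KT}.
$$

The threshold $\theta$ appears only in the analysis.

> **Algorithm 1** `MOSS` (Audibert and Bubeck, 2009, 2010).
>
> An arm that has never been pulled has index $+\infty$.
>
> An arm $i$ that has been pulled $s\geqslant1$ times has index $\widehat\mu_i(s)+\sigma b(s)$.
>
> In each round, pull an arm of largest index, breaking ties arbitrarily.

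## 3. Worst-Case Analysis for Monomial Functions

We first state the bound (Section 3.1) and then check that it recovers the original theorem (Section 3.2).

### 3.1 Worst-Case Upper Bound for `MOSS`

**Theorem 1** (`MOSS` Upper Bound for $g(x)=x^\alpha$)**.** *Under Assumption 2, for every $\sigma^2$-subgaussian MAB $\boldsymbol\nu$ and every $T\geqslant1$,*

$$
\mathbb E_{\boldsymbol\nu}[R_{(\cdot)^\alpha}(\texttt{MOSS},T)]\leqslant K-1+
\begin{cases}
\dfrac{5\cdot8^\alpha}{2-\alpha}\,\sigma^\alpha K^{\alpha/2}T^{1-\alpha/2}&\text{if }\alpha\in[0,2),\\[3mm]
K\sigma^2\left(64+16\log^+\dfrac{T}{64K\sigma^2}\right)&\text{if }\alpha\geqslant2.
\end{cases}
$$

*Proof Sketch.* Every step is written out in Appendix A. When the optimal arm's index falls short by $D$, its normalized estimation error exceeds its bonus by $D$. A whole interval of levels $\lambda$ then lies between the bonus and the error. Ville's inequality bounds the probability that a fixed level ever lies there, and integrating over $\lambda$ gives $\mathbb E[D^2]\leqslant8K/T$ (Lemma 1). Comparing indices at the last pull of arm $i$ then bounds $(N_i(T)-1)\Delta_i^2$ on every sample path (Lemma 2). The exponent $\alpha$ enters only in the final sum over the arms. □

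### 3.2 Comparison with the Original Statement

Let $L:=\log\frac{T}{K\sigma^2}$. The three bounds in Theorem 6 of Mussi and Metelli (2025) are

$$
\begin{aligned}
&\text{(a)}\quad \tfrac{8\cdot8^\alpha}{2-\alpha}\,\sigma^\alpha K^{\alpha/2}T^{1-\alpha/2}+\sigma^\alpha K&&\text{for }\alpha\in[0,2),\\
&\text{(b)}\quad K\sigma^2(73+37L)+K+\sigma^2+\sigma^2\log\tfrac1{4\sigma^2}&&\text{for }\alpha=2,\\
&\text{(c)}\quad K\sigma^2\left(\tfrac{69}{1-2/\alpha}+37L\right)+K(1+\sigma^\alpha)&&\text{for }\alpha>2.
\end{aligned}
$$

Bounds (b) and (c) are stated under conditions on $T$ that include $L\geqslant1$.

Theorem 1 implies (c) as printed. It implies (a) with its last term replaced by $K$, and (b) with $\log^+$ in its last term. Neither of these two terms can be kept as printed for all $\sigma$.

**Remark 1** (On the two lower-order terms)**.** *For (a), take $\alpha\in(0,2)$, $T\geqslant K$, and expected rewards $(1,0,\dots,0)$. `MOSS` pulls every arm, so its $g$-regret is at least $K-1$, whereas (a) tends to $0$ as $\sigma\to0$. The original proof bounds the rescaled gaps by $1$ at one step, although they range up to $1/\sigma$. Repairing that step gives the term $K$. For (b), take $T=\lceil eK\sigma^2\rceil$ and let $\sigma\to\infty$. The expression then becomes negative.*

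*Away from these extremes, Theorem 1 gives the printed expressions too. Our first bound is at most $K-1$ plus $5/8$ of (a). It therefore implies (a) whenever (a) is at least $\frac83(K-1)$, and it also does so whenever $\sigma^\alpha\geqslant1$. For $L\geqslant1$, (b) exceeds our second bound by at least $\sigma^2(30K-\log(4\sigma^2))$, which is nonnegative for $\sigma\leqslant e^{15K}/2$.*

## 4. Worst-Case Analysis for Generic $g$

Lemmas 1 and 2 do not involve $g$, so they also apply under Assumption 1 alone. We give a lower bound (Section 4.1) and an upper bound (Section 4.2), neither of which needs $g$ to be monotone or continuous. Define

$$
\Psi(x):=\frac{K\sigma^2}{x^2}\log\left(1+\frac{Tx^2}{K\sigma^2}\right),\qquad
G_a:=\sup_{0<x\leqslant a}g(x)\Psi(x),\qquad
\overline g:=\sup_{0\leqslant x\leqslant1}g(x).
$$

The function $\Psi$ is decreasing, because $u\mapsto\log(1+u)/u$ is.

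### 4.1 Minimax Lower Bound

**Theorem 2** (Minimax Lower Bound)**.** *Under Assumption 1, if $T\geqslant K$, every algorithm $\mathfrak A$ satisfies*

$$
\sup_{\boldsymbol\nu}\mathbb E_{\boldsymbol\nu}[R_g(\mathfrak A,T)]\geqslant\max\left\{\frac{G_{1/2}}8,\ \frac{(K-1)\,\overline g}2\right\}.
$$

*Proof Sketch.* See Appendix B.1 for the details. The first term is a variant of Theorem 4 of Mussi and Metelli (2025) and uses the same two instances. The second is the cost of pulling the optimal arm for the first time when its position is unknown. □

### 4.2 Worst-Case Upper Bound for `MOSS`

**Theorem 3** (`MOSS` Upper Bound for Generic $g$)**.** *Under Assumption 1, for every $\sigma^2$-subgaussian MAB $\boldsymbol\nu$ and every $T\geqslant1$,*

$$
\mathbb E_{\boldsymbol\nu}[R_g(\texttt{MOSS},T)]\leqslant(K-1)\,\overline g+48\,G_1.
$$

*Proof Sketch.* See Appendix B.2 for the details. For gaps below $\theta$, the value of $\Psi$ is comparable to $T$. For larger gaps, Lemma 2 bounds $N_i(T)-1$ by $\Psi(\Delta_i)$ times a random weight, and these weights have expected sum at most $32$. □

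**Corollary 4** (Minimax Optimality of `MOSS`)**.** *Suppose that $g$ satisfies Assumption 1 and is not identically zero on $[0,1/2]$. Let $c_g:=\overline g/\sup_{x\leqslant1/2}g(x)$. For all $T\geqslant K$ and $\sigma>0$,*

$$
\sup_{\boldsymbol\nu}\mathbb E_{\boldsymbol\nu}[R_g(\texttt{MOSS},T)]\leqslant(2+384\,c_g)\,\inf_{\mathfrak A}\sup_{\boldsymbol\nu}\mathbb E_{\boldsymbol\nu}[R_g(\mathfrak A,T)].
$$

*Proof.* Since $\Psi$ decreases, $G_{1/2}\geqslant\Psi(1/2)\,\overline g/c_g$. For $x>1/2$, this gives $g(x)\Psi(x)\leqslant\overline g\,\Psi(1/2)\leqslant c_gG_{1/2}$. As $c_g\geqslant1$, we get $G_1\leqslant c_gG_{1/2}$. Now combine Theorems 2 and 3. □

The infimum includes algorithms that know $g$, whereas `MOSS` does not use it.

## 5. Related Works

Our argument relates to three lines of work: analyses of `MOSS`, time-uniform concentration, and transformed regret.

**Analyses of `MOSS`.** Separating the under-estimation of the optimal arm from the over-estimation of the others goes back to Audibert and Bubeck (2009, 2010). The variable $D$ and the threshold $\theta$ are taken from Lattimore and Szepesvári (2020, Theorem 9.1), whose proof Mussi and Metelli (2025) extend. That proof controls $D$ by peeling (their Lemma 9.3) and the other arms by summing tail probabilities (their Lemma 8.2). Bubeck and Liu (2013) import the tail bound of Audibert and Bubeck, and Ménard and Garivier (2017) also use peeling. Zamir et al. (2026) give a variance-aware analogue of Lemma 9.3.

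The shortest earlier proof we know is that of Garivier et al. (2022, Proposition 8). It covers $\alpha=1$, with rewards in $[0,1]$ and a smaller bonus, and it too uses peeling. Remark 2 shows that our argument replaces that step as well. Comparing indices at the last pull of an arm is a standard device in the analysis of `UCB1` (e.g., Slivkins, 2019, Section 1.3.3).

**Time-Uniform Concentration.** Inequality (1) below is the classical line-crossing consequence of Ville's inequality (Ville, 1939; see Howard et al., 2020). Integrating over its parameter recalls the method of mixtures (Robbins, 1970). That method integrates the supermartingales and then applies the maximal inequality. We apply the maximal inequality at each level and integrate the probabilities, which gives a moment directly. We are not aware of an earlier analysis of `MOSS` along these lines.

**Transformed Regret.** The $g$-regret and its rates for monomials are due to Mussi and Metelli (2025). The first part of Theorem 2 follows their lower-bound argument, which builds on Bubeck et al. (2013). The *lenient regret* of Merlis and Mannor (2021) corresponds to functions that vanish near zero. Theorem 3 gives a worst-case bound for any such function with values in $[0,1]$.

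## 6. Discussion and Conclusions

We derived the worst-case $g$-regret of `MOSS` from one second-moment estimate and one pathwise inequality, neither of which depends on $g$. Table 1 compares this route with the original one. We have not optimized the constants, and we do not claim that Theorem 3 is tight when $g$ vanishes on all of $[0,1/2]$. It would be interesting to see whether integrating over levels also shortens the analysis of anytime and variance-aware versions of `MOSS`.

| | Mussi and Metelli (2025) | This paper |
|---|---|---|
| Imported concentration results | Lemmas 8.2 and 9.3 of Lattimore and Szepesvári (2020) | Ville's inequality |
| Optimal arm | Tail bound from peeling, integrated in three regimes | $\mathbb E[D^2]\leqslant8K/T$ |
| Other arms | Sum of tail probabilities | One inequality at the last pull |
| Leading constant, $\alpha<2$ | $8\cdot8^\alpha/(2-\alpha)$ | $5\cdot8^\alpha/(2-\alpha)$ |
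| Leading constant, $\alpha\geqslant2$ | $37$ | $16$ |
| Generic $g$ | Open | Theorem 3 |

Table 1: The two proofs of the worst-case upper bound for `MOSS`.

## Appendix A. Omitted Proofs for Monomial Functions (Section 3)

Let $m_i(s):=(\widehat\mu_i(s)-\mu_i)/\sigma$ and $x^+:=\max\{x,0\}$. For $\lambda\in\mathbb R$, define

$$
Y_i(\lambda):=\max_{1\leqslant s\leqslant N_i(T)}s\left(\lambda m_i(s)-\frac{\lambda^2}2\right)^{+},
\qquad
D:=\max_{1\leqslant s\leqslant N_1(T)}\big(-m_1(s)-b(s)\big)^+,
$$

where an empty maximum is $0$. By definition, the index of arm 1 is always at least $\mu_1-\sigma D$.

The process $M_t:=\exp\sum_{r\leqslant t}\mathbb 1\{I_r=i\}(\lambda\epsilon_r/\sigma-\lambda^2/2)$ is a nonnegative supermartingale with $M_0=1$. Its maximum over $0\leqslant t\leqslant T$ is $e^{Y_i(\lambda)}$. Let $Z$ be a standard exponential random variable. Ville's inequality (Lemma 3) gives

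$$
\mathbb P\big(Y_i(\lambda)\geqslant y\big)\leqslant e^{-y}=\mathbb P(Z\geqslant y)\qquad\text{for all }y\geqslant0.\tag{1}
$$

In particular, $\mathbb E[Y_i(\lambda)]\leqslant1$.

**Lemma 1.** $\mathbb E[D^2]\leqslant8/n$.

*Proof.* Let $h(y):=2ye^{y/2}$, which is increasing on $[0,\infty)$. Suppose that $D>0$ is attained at $s$, and put $m:=-m_1(s)=b(s)+D$. Take any $\lambda\in[b(s),m]$. From $\lambda\geqslant b(s)$ we get $n\leqslant se^{s\lambda^2/4}$. From $0\leqslant\lambda\leqslant m$ we get $Y_1(-\lambda)\geqslant s(\lambda m-\lambda^2/2)\geqslant s\lambda^2/2$. Together, these give

$$
n\lambda^2\leqslant s\lambda^2e^{s\lambda^2/4}=h(s\lambda^2/2)\leqslant h\big(Y_1(-\lambda)\big).
$$

Since $D^2\leqslant m^2-b(s)^2=\int_{b(s)}^m2\lambda\,\mathrm d\lambda$, it follows that

$$
D^2\leqslant\int_0^\infty2\lambda\,\mathbb 1\big\{h(Y_1(-\lambda))\geqslant n\lambda^2\big\}\,\mathrm d\lambda.
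$$

This also holds when $D=0$. By Tonelli's theorem and (1),

$$
\mathbb E[D^2]\leqslant\int_0^\infty2\lambda\,\mathbb P\big(h(Z)\geqslant n\lambda^2\big)\,\mathrm d\lambda
=\frac{\mathbb E[h(Z)]}n=\frac1n\int_0^\infty2ze^{-z/2}\,\mathrm dz=\frac8n.\qquad\square
$$

Let $s_i:=(N_i(T)-1)^+$ be the number of pulls of arm $i$ after its first, so that $\sum_is_i\leqslant T$.

**Lemma 2.** *There are random variables $W_i\geqslant0$ with $\sum_i\mathbb E[W_i]\leqslant64K$ such that, for every arm $i$,*

$$
s_i\Delta_i^2\leqslant\sigma^2\left(W_i+32\log^+\frac{\Delta_i}\theta\right).\tag{2}
$$

*Proof.* Set $W_i:=4s_iD^2+8Y_i\big(\Delta_i/(2\sigma)\big)+24$. By Lemma 1 and (1),

$$
\sum_i\mathbb E[W_i]\leqslant4T\cdot\frac8n+8K+24K=64K.
$$

Fix $i$, and write $s:=s_i$ and $\delta:=\Delta_i/\sigma$. If $s\delta^2\leqslant24$, then (2) is immediate, so assume $s\delta^2>24$. At its last pull, arm $i$ had $s\geqslant1$ samples and an index at least that of arm 1. Hence

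$$
\delta\leqslant D+m_i(s)+b(s).
$$

Multiply by $4s\delta$. Apply $4\delta x\leqslant\delta^2+4x^2$ with $x=D$ and with $x=b(s)$. The definition of $Y_i$ gives $4s\delta\,m_i(s)\leqslant s\delta^2+8Y_i(\delta/2)$. Subtracting $3s\delta^2$ from both sides leaves

$$
s\delta^2\leqslant4sD^2+8Y_i(\delta/2)+16\log^+(n/s).
$$

Finally, $n/s<n\delta^2/24=\frac83(\Delta_i/\theta)^2$ and $\frac83<e$. The last term is therefore at most $16+32\log^+(\Delta_i/\theta)$. □

*Proof of Theorem 1.* The first pulls of the sub-optimal arms cost at most $K-1$. It remains to bound $\mathbb E\big[\sum_is_i\Delta_i^\alpha\big]$.

**Case $\alpha\geqslant2$.** Since $\Delta_i\leqslant1$, we have $\Delta_i^\alpha\leqslant\Delta_i^2$. Summing (2) gives $K\sigma^2\big(64+32\log^+(1/\theta)\big)$, which is the stated bound.

**Case $\alpha\in[0,2)$.** Let $\gamma:=2-\alpha\in(0,2]$. The arms with $\Delta_i\leqslant\theta$ contribute at most $T\theta^\alpha$ in total. For any other arm, divide (2) by $\Delta_i^\gamma$ and use $\log v\leqslant v^\gamma/\gamma$ at $v=\Delta_i/\theta>1$ to get

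$$
s_i\Delta_i^\alpha\leqslant\sigma^2\theta^{-\gamma}\left(W_i+\frac{32}\gamma\right).
$$

Because $64K\sigma^2=T\theta^2$, we conclude that

$$
\mathbb E\Big[\sum_is_i\Delta_i^\alpha\Big]\leqslant\left(2+\frac1{2\gamma}\right)T\theta^\alpha\leqslant\frac5\gamma\,T\theta^\alpha=\frac{5\cdot8^\alpha}{2-\alpha}\,\sigma^\alpha K^{\alpha/2}T^{1-\alpha/2}.\qquad\square
$$

**Remark 2** (On the traditional regret)**.** *For $\alpha=1$, the first inequality in the last display gives $20\sigma\sqrt{KT}$. Lattimore and Szepesvári (2020, Theorem 9.1) have the constant $39$ for the same algorithm. For the smaller bonus of Garivier et al. (2022), with $2$ in place of $4$ in $b(s)$, the proof of Lemma 1 applies with $h(y)=2ye^y$. Integrating $\mathrm d\lambda$ instead of $2\lambda\,\mathrm d\lambda$ gives $\mathbb E[D]\leqslant\mathbb E\big[\sqrt{h(Z)/n}\big]=2\sqrt{\pi/n}$. At $\sigma=1/2$, this bounds their under-estimation term by $\sqrt{\pi KT}$ in place of $13\sqrt{KT}$.*

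## Appendix B. Omitted Proofs for Generic $g$ (Section 4)

### B.1 Lower Bound

*Proof of Theorem 2.* Let $R^*:=\sup_{\boldsymbol\nu}\mathbb E_{\boldsymbol\nu}[R_g(\mathfrak A,T)]$. All instances below are Gaussian with variance $\sigma^2$.

**First term.** Fix $x\in(0,1/2]$ with $g(x)>0$, and set

$$
\rho:=\frac{R^*}{Tg(x)},\qquad u:=\frac{Tx^2}{(K-1)\sigma^2},\qquad z:=2\rho u.
$$

Let $\boldsymbol\nu$ have expected rewards $(x,0,\dots,0)$. Then $\mathbb E_{\boldsymbol\nu}[T-N_1(T)]\leqslant\rho T$, so some arm $i\neq1$ has $\mathbb E_{\boldsymbol\nu}[N_i(T)]\leqslant\rho T/(K-1)$.

Obtain $\boldsymbol\nu'$ by raising $\mu_i$ to $2x$. Arm 1 has gap $x$ in $\boldsymbol\nu'$, so $\mathbb E_{\boldsymbol\nu'}[N_1(T)]\leqslant\rho T$. By Lemma 5, $D_{\mathrm{KL}}(\mathbb P_{\boldsymbol\nu}\|\mathbb P_{\boldsymbol\nu'})\leqslant z$. Markov's inequality and Lemma 4 give

$$
4\rho\geqslant\mathbb P_{\boldsymbol\nu}\big(N_1(T)<T/2\big)+\mathbb P_{\boldsymbol\nu'}\big(N_1(T)\geqslant T/2\big)\geqslant\tfrac12e^{-z}.
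$$

Hence $u/2\leqslant2ze^z\leqslant e^{2z}-1$, where the second inequality is $z\leqslant\sinh z$. Rearranging, and then using $u/2\leqslant Tx^2/(K\sigma^2)$, we obtain

$$
\rho\geqslant\frac18\cdot\frac{\log(1+u/2)}{u/2}\geqslant\frac{\Psi(x)}{8T}.
$$

Thus $R^*\geqslant g(x)\Psi(x)/8$, and we take the supremum over $x$.

**Second term.** Fix $x\in(0,1]$. Let $\boldsymbol\nu^j$ have expected reward $x$ at arm $j$ and $0$ elsewhere, and let $\boldsymbol\nu^0$ have all expected rewards equal to $0$. These two instances differ only at arm $j$, so the event $\{j\notin\{I_1,\dots,I_t\}\}$ has the same probability under both. Therefore

$$
\frac1K\sum_{j=1}^K\mathbb P_{\boldsymbol\nu^j}(I_t\neq j)\geqslant\frac1K\sum_{j=1}^K\mathbb P_{\boldsymbol\nu^0}\big(j\notin\{I_1,\dots,I_t\}\big)\geqslant1-\frac tK.
$$

Summing over $t\in[\![K]\!]$ gives $R^*\geqslant g(x)(K-1)/2$, and we again take the supremum over $x$. □

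### B.2 Upper Bound

*Proof of Theorem 3.* The first pulls cost at most $(K-1)\overline g$, and arms with zero gap cost nothing.

If $0<\Delta_i\leqslant\theta$, then $\Psi(\Delta_i)\geqslant\Psi(\theta)=T\log(65)/64\geqslant T/16$, so $g(\Delta_i)\leqslant16G_1/T$. The remaining pulls of these arms cost at most $16G_1$ in total.

If $\Delta_i>\theta$, let $\ell_i:=\log(1+64\Delta_i^2/\theta^2)$, so that $\Psi(\Delta_i)=K\sigma^2\ell_i/\Delta_i^2$. We have $\ell_i\geqslant4$ and $\ell_i\geqslant2\log(\Delta_i/\theta)$. Hence (2) gives

$$
s_i\,g(\Delta_i)\leqslant g(\Delta_i)\,\frac{\sigma^2\ell_i}{\Delta_i^2}\left(\frac{W_i}4+16\right)\leqslant\frac{G_1}K\left(\frac{W_i}4+16\right).
$$

By Lemma 2, the expected sum of these terms is at most $32G_1$. □

## Appendix C. Technical Lemmas

The upper bounds use only Lemma 3. Lemmas 4 and 5 are needed only for Theorem 2.

**Lemma 3** (Ville, 1939)**.** *A nonnegative supermartingale $(M_t)_{t=0}^T$ with $M_0=1$ satisfies $\mathbb P(\max_tM_t\geqslant c)\leqslant1/c$ for every $c>0$.*

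**Lemma 4** (Bretagnolle–Huber; Theorem 14.2, Lattimore and Szepesvári, 2020)**.** *For probability measures $P$ and $Q$ on the same space and any event $A$,*

$$
P(A)+Q(A^c)\geqslant\tfrac12\exp\big(-D_{\mathrm{KL}}(P\|Q)\big).
$$

**Lemma 5** (Gaussian case of Lemma 15.1, Lattimore and Szepesvári, 2020)**.** *Let $\boldsymbol\nu$ and $\boldsymbol\nu'$ be Gaussian MABs with variance $\sigma^2$. The laws of the $T$-round history of a fixed algorithm satisfy*

$$
D_{\mathrm{KL}}(\mathbb P_{\boldsymbol\nu}\|\mathbb P_{\boldsymbol\nu'})=\sum_{i\in[\![K]\!]}\mathbb E_{\boldsymbol\nu}[N_i(T)]\,\frac{(\mu_i-\mu_i')^2}{2\sigma^2}.
$$
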